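\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\iid}{\stackrel{\mathrm{iid}}{\sim}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Be}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\proofof}[1]{\bigskip\noindent\underline{\textit{Proof of} \textbf{#1}.}\par\noindent}

\begin{document}

\title{\bf Consistency of the semi-hierarchical Dirichlet process\\ Bayes factor for homogeneous populations\\ that need not be normal mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayes factor for comparing two populations should accumulate evidence for homogeneity when the populations are equal. For the semi-hierarchical Dirichlet process, Beraha, Guglielmi and Quintana (2021) proved consistency for unequal populations and left this case open. We study their model with its normal location-scale kernel and untruncated normal--inverse-gamma base measure. Under homogeneity, the Bayes factor diverges almost surely, faster than any power of the sample size $N$, for every locally doubling distribution with stretched exponential tails that cannot be approximated at a doubly exponential rate by finite normal mixtures. The distribution need not be smooth, be a normal mixture, or have a density. Assuming only a moment of some positive order, we show that the evidence against a true null is at most polylogarithmic, and that under the alternative the Bayes factor decays exponentially at exactly the Jensen--Shannon rate. An example shows that full support of the base measure does not suffice for consistency under the null.
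\end{abstract}

\section{Introduction}

Many Bayesian nonparametric priors for grouped data give positive probability to the event that two groups have the same distribution. Examples are the nested Dirichlet process of Rodr\'iguez et al.\ (2008), the latent nested processes of Camerlenghi et al.\ (2019), and the semi-hierarchical Dirichlet process (semi-HDP) of Beraha et al.\ (2021), which extends the hierarchical Dirichlet process of Teh et al.\ (2006). Each yields a Bayes factor $BF_{12}$ for a model $M_1$, in which two samples share a random mixture density, against a model $M_2$, in which each has its own. The Bayes factor is consistent if it tends to infinity when the true distributions agree and to zero when they differ.

Proposition 3.4 of Beraha et al.\ (2021) gives the second half of this property, without a rate, for densities satisfying the regularity conditions of Wu and Ghosal (2008). It rests on the argument of Walker et al.\ (2004), which applies because only $M_2$ has the Kullback--Leibler property. Under homogeneity both models have that property, and Appendix B of their paper leaves the question open. General criteria such as those of Ghosal et al.\ (2008) require a comparison of prior masses that is hard to verify for Dirichlet mixtures. Bhattacharya and Dunson (2012) and Tokdar and Martin (2021) met the same difficulty.

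The positive results closest to ours have a finite-dimensional null model. Holmes et al.\ (2015) prove null consistency for a truncated P\'olya tree test, and Lock and Dunson (2015) do so for finite mixtures with shared kernels. Hairault et al.\ (2022) bound the marginal likelihood of a Dirichlet location mixture from above when the data come from a finite mixture, and deduce consistency for a finite mixture null. Ascolani (2026) gives a lower bound in that setting, with a compact parameter space. In our problem both models are infinite-dimensional, the parameter space is unbounded, and the truth need not belong to either model. We therefore compare the two marginal likelihoods with each other, without determining the size of either.

Our main contribution is Theorem~\ref{thm:null}, which proves almost sure consistency under homogeneity, with a rate, for the prior used in the applications of Beraha et al.\ (2021). It covers, for instance, the uniform, gamma, beta, Laplace and logistic distributions. A second contribution needs only a moment of positive order. We find the exact exponential rate under the alternative and bound the evidence against a true null. Together these give a test that is strongly consistent for every such pair of distributions. A third contribution is negative: for another base measure with full support, the Bayes factor can tend to zero along a subsequence although both samples have the same smooth density.

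Section~\ref{sec:model} describes the model and the assumptions, Section~\ref{sec:results} states the results, and Section~\ref{sec:disc} discusses what remains open. Appendix~\ref{app:aux} contains auxiliary lemmas and Appendix~\ref{app:proofs} the proofs.

\section{Testing homogeneity with the semi-HDP}\label{sec:model}

\subsection{The model}

We observe independent samples $y_{11},\dots,y_{1N_1}\iid P_0$ and $y_{21},\dots,y_{2N_2}\iid Q_0$ on $\R$. Limits are taken along a sequence of sample sizes indexed by $N=N_1+N_2\to\infty$, with $N_1/N\to\lambda\in(0,1)$. Let $\phi_\theta$ be the normal density with parameter $\theta=(\mu,\sigma^2)$, and let $\mathcal D$ denote the law of a Dirichlet process. The semi-HDP prior with both base measures equal to $H$ is
\[
F_1,F_2\mid\widetilde P\iid\mathcal D_{\alpha\widetilde P},\qquad
\widetilde P=\kappa H+(1-\kappa)\widetilde G,\qquad \widetilde G\sim\mathcal D_{\gamma H}.
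\]
Here $\alpha,\gamma>0$ are fixed, and $\kappa$ has an arbitrary prior on $[0,1]$, possibly a point mass, independently of $\widetilde G$. Under $M_1$ all observations are drawn from $\int\phi_\theta\,F_1(d\theta)$. Under $M_2$ sample $r$ is drawn from $\int\phi_\theta\,F_r(d\theta)$. The Bayes factor is the ratio $BF_{12}=m_1/m_2$ of the marginal likelihoods.

Except in Proposition~\ref{prop:counter}, we take
\[
H=\mathcal N(\mu\mid0,v_0\sigma^2)\times\text{inv-gamma}(\sigma^2\mid a_0,b_0),\qquad a_0,b_0,v_0>0.
\]
In the coordinates $(\mu,\sigma)$ its density is proportional to $\sigma^{-2a_0-2}e^{-\psi(\theta)}$, where
\[
\psi(\theta)=\frac{b_0+\mu^2/(2v_0)}{\sigma^2}.
\]
We call $\psi(\theta)$ the \emph{cost} of $\theta$.

\subsection{Conditions on the true distribution}

For a signed measure $m$, let $\|m\|_{BL}$ be the supremum of $|\int h\,dm|$ over $1$-Lipschitz functions with $|h|\le1$. Identifying densities with measures, define
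\[
k(\epsilon)=\min\Big\{k:\ \Big\|\sum_{j=1}^kw_j\phi_{\theta_j}-P_0\Big\|_{BL}\le\epsilon\ \text{ for some }w_j>0\text{ and }\theta_j\Big\}.
\]
The main theorem uses three conditions.
\begin{description}
\item[(A1)] $\int\exp(|y|^\eta)\,P_0(dy)<\infty$ for some $\eta>0$.
\item[(A2)] There is $C_0$ such that $P_0([y-2r,y+2r])\le C_0P_0([y-r,y+r])$ for every $y$ in the support of $P_0$ and $0<r\le(2+|y|)^{-C_0}$.
\item[(A3)] $k(\epsilon)\ge(\log\log(1/\epsilon))^4$ for all small $\epsilon$.
\end{description}
The local doubling condition (A2) requires no continuity. It holds for any density within constant factors of $e^{-V}$, where $|V'|$ grows at most polynomially. It also allows jumps and power singularities at the ends of the support. Condition (A3) fails only if there are arbitrarily accurate approximations of $P_0$ in which $k$ normal components achieve an error below $\exp(-\exp(k^{1/4}))$. In particular, it excludes finite normal mixtures.

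\subsection{A representation by weighted tables}\label{sec:tables}

Let $z_1,\dots,z_N$ be the pooled data, with $x_i=1$ if $z_i$ belongs to the first sample and $x_i=0$ otherwise. Put
\[
\ell=\log N,\qquad \pi_r=N_r/N,\qquad R=e+\max_i|z_i|,\qquad Z_1=N!\,m_1,\qquad Z_2=N_1!N_2!\,m_2,
\]
so that $BF_{12}^{-1}=\binom N{N_1}Z_2/Z_1$.

A \emph{configuration} is a finite list $\xi=((w_j,\theta_j))_{j\le K}$ with $w_j>0$. In the usual restaurant language, its entries are \emph{tables} and the distinct values among the $\theta_j$ are \emph{dishes}. Define
\[
|\xi|=\sum_jw_j,\qquad q_\xi=\sum_jw_j\phi_{\theta_j},\qquad \Psi(\xi)=\sum_{\text{dishes}}\psi(\theta),\qquad
L(\xi)=e^{-|\xi|}\prod_{i=1}^N\Big(q_\xi(z_i)+\frac1R\Big).
\]
For a pair $(\xi_1,\xi_2)$ with $K_1$ and $K_2$ tables, $\xi$ always denotes the concatenation and $K=K_1+K_2$. We set
\[
q_r=q_{\xi_r}+\frac{\pi_r}R,\qquad q=q_1+q_2,\qquad u_i=\frac{q_1(z_i)}{q(z_i)}-\pi_1 .
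\]
If $\Be_u$ is the law of independent Bernoulli$(\pi_1+u_i)$ variables, then
\begin{equation}\label{eq:L2}
L_2(\xi_1,\xi_2):=e^{-|\xi|}\prod_iq_1(z_i)^{x_i}q_2(z_i)^{1-x_i}=L(\xi)\,\Be_u(x).
\end{equation}

Let $\mathcal H_K=\E\widetilde P^{\otimes K}$. This law partitions the tables at random and gives the blocks independent dishes from $H$. Given $K$ tables, the next one receives a new dish with probability at least $\gamma/(\gamma+K)$. Define a measure on configurations by
\[
\nu=\sum_{K\ge0}\frac{\alpha^K}{K!}\,\mathcal H_K(d\theta_1,\dots,d\theta_K)\prod_{j\le K}1\{w_j\ge N^{-4}\}\frac{dw_j}{w_j}.
\]
Define $\nu_2$ on pairs in the same way, summing over $K_1,K_2$ with $K_1!K_2!$ in place of $K!$. For $F\ge0$,
\begin{equation}\label{eq:super}
\int F(\xi)\,d\nu_2=\int2^KF(\xi)\,d\nu .
\end{equation}
Lemma~\ref{lem:rep} expresses $Z_1$ and $Z_2$, up to powers of $N$, as integrals of $L$ against $\nu$ and of $L_2$ against $\nu_2$. The factor $2^K$ in \eqref{eq:super} favors $M_2$, and it is the main obstacle under homogeneity.

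\section{Asymptotic properties of the Bayes factor}\label{sec:results}

\subsection{Heterogeneous populations}

With $\bar P=\lambda P_0+(1-\lambda)Q_0$, the weighted Jensen--Shannon divergence is
\[
JS_\lambda(P_0,Q_0)=\lambda D_{KL}(P_0,\bar P)+(1-\lambda)D_{KL}(Q_0,\bar P).
\]
It is always finite, and it vanishes only if $P_0=Q_0$.

\begin{prop}\label{prop:alt}
Suppose that $P(\kappa<1)>0$ and that $P_0$ and $Q_0$ have a finite absolute moment of some positive order. Then $N^{-1}\log BF_{12}\to-JS_\lambda(P_0,Q_0)$ almost surely.
\end{prop}

The proof of this and of each later result is in Appendix~\ref{app:proofs}. No Kullback--Leibler support condition is involved, and the distributions may be discrete or singular. The same divergence governs the growth of two-sample betting tests; see Ramdas (2026).

\subsection{Homogeneous populations}

We begin with a bound that needs only the moment condition.

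\begin{prop}\label{prop:univ}
If $P_0=Q_0$ has a finite absolute moment of some positive order, then there are constants $C,C'$ such that, almost surely for all large $N$,
\[
\log BF_{12}\ge-C(\log N)^{3/2}\log R\ge-C'(\log N)^{5/2}.
\]
\end{prop}

Under the assumptions of Proposition~\ref{prop:alt}, the rule that rejects homogeneity when $\log BF_{12}<-(\log N)^3$ therefore makes finitely many errors almost surely, whether or not $P_0=Q_0$. This gives a precise form to the advice of Beraha et al.\ (2021) to reject only on strong evidence. Our main result shows that under (A1)--(A3) no such threshold is needed.

\begin{theorem}[Consistency under homogeneity]\label{thm:null}
Let $P_0=Q_0$ satisfy (A1)--(A3), and let $\kappa$ have any prior on $[0,1]$. There is $c>0$ such that, almost surely for all large $N$,
\[
\log BF_{12}\ge c\,\min\{k(N^{-1/21}),\log N\}\,\frac{\log N}{(\log\log N)^2}.
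\]
In particular, $N^{-s}BF_{12}\to\infty$ almost surely for every $s>0$.
\end{theorem}

The proof conditions on the pooled data, which makes the labels $x_i$ a random permutation. This forces the two mixtures under $M_2$ to nearly agree at the data points. Either mixture then explains the pooled sample nearly as well as their average does, so a costly dish must be shared by both. This limits the number of tables, and hence the factor $2^K$. Finally, $M_2$ must tune at least $k(N^{-1/21})$ weights of the second mixture to polynomial accuracy, which $M_1$ need not do.

The next result gives two simple criteria for (A3).

\begin{prop}\label{prop:k}
Put $l=\log(1/\epsilon)$. The following bounds hold for some $c>0$ and all small $\epsilon$.
\begin{description}
\item[(a)] If the characteristic function satisfies $\sup_{|t|\ge T}|\widehat P_0(t)|\asymp T^{-\beta}$ as $T\to\infty$, with $\beta>0$, then $k(\epsilon)\ge c\,l/\log l$.
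\item[(b)] If $P_0$ has a density with $\log p_0(y)=-\beta y+O(\log y)$ as $y\to\infty$, with $\beta>0$, then $k(\epsilon)\ge c\,(l/\log l)^{1/2}$.
\end{description}
\end{prop}

The uniform, exponential, gamma, beta and Laplace distributions satisfy (A1), (A2) and (a). For them, $\log BF_{12}\ge c(\log N)^2/(\log\log N)^3$. The logistic and hyperbolic secant distributions satisfy (A1), (A2) and (b).

\subsection{The role of the base measure}

Under the alternative, Beraha et al.\ (2021) ask only that the base measure have full support. Under homogeneity this is not enough, even for a very regular density.

\begin{prop}\label{prop:counter}
Let $\kappa$ have a beta prior. Under $H$, let $\mu$ be standard Cauchy and let $\sigma^2$ be independent of $\mu$, with density proportional to $e^{-s-1/s}$ on $(0,\infty)$. There are a location mixture $P_0=Q_0$ of unit-variance normals satisfying (A1) and (A2), and even integers $n_j\to\infty$, with the following property. For $N=n_j$ and $N_1=N_2$, almost surely $\log BF_{12}\le-(\log N)^2/4$ for all large $j$.
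\end{prop}

In the example, many observations are forced to sit alone, and each contributes a factor of two in favor of $M_2$. Petrone and Raftery (1997) described the corresponding effect of distinct observations when Dirichlet processes are used without a kernel.

\section{Discussion}\label{sec:disc}

We have shown that the semi-HDP Bayes factor, with its usual conjugate specification, is consistent under homogeneity for a large class of distributions. The null results also hold at $\kappa=0$ and $\kappa=1$, where $M_2$ is a hierarchical Dirichlet mixture and a pair of independent Dirichlet mixtures, respectively.

Theorem~\ref{thm:null} does not cover every null distribution. For finite normal mixtures, for other distributions that violate (A2) or (A3), and for polynomial tails, we prove only Proposition~\ref{prop:univ}. We do not claim that the null rates are sharp. All our results concern the univariate normal kernel and samples of comparable size. With three or more populations a further argument would be needed, because a dish dropped from one restaurant may still be served in another.

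\appendix

\section{Auxiliary results}\label{app:aux}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the prior, on $\lambda$ and on the true distributions. All statements are for large $N$, and $\|\cdot\|$ is the Euclidean norm. By the moment condition and the Borel--Cantelli lemma, there is $A_0$ such that almost surely $R\le N^{A_0}$ for large $N$. The lemmas below are deterministic and assume this bound.

Fix a large constant $A\ge A_0+1$. Let $\cR$ be the set of \emph{regular} configurations, those with
\[
1\le K\le N,\qquad \min_jw_j\ge N^{-2},\qquad|\xi|\le2N,\qquad\max_j\sigma_j\le N^A,\qquad\Psi(\xi)\le AN .
\]
A configuration is \emph{admissible} if $\max_j\sigma_j\le N^A$ and if $K$, $|\xi|$ and all $\psi(\theta_j)$ are at most $N^2$. In both cases $\sigma_j^{-1}$ and $|\mu_j|$ are at most $N^C$. A pair is regular or admissible if its concatenation is, and we also write $\cR$ for the set of regular pairs.

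\begin{lemma}\label{lem:rep}
If $A$ is large enough, then
\[
N^{-C}\int_{K\le N^2}L\,d\nu\le Z_1\le N^C\int_\cR L\,d\nu,
\]
and the same holds with $(L_2,\nu_2,Z_2)$ in place of $(L,\nu,Z_1)$.
\end{lemma}

\pf Let $L^\circ$ be $L$ without the terms $1/R$. Expanding its product assigns each observation to a table. First keep only the assignments with no empty table, and integrate the weights over $(0,\infty)$. By the partition formula for Dirichlet mixtures (Lo, 1984), applied given $\widetilde P$, the result is
\begin{equation}\label{eq:lo}
\sum_{\rho}\E\prod_{S\in\rho}\Big\{\alpha(|S|-1)!\int\prod_{i\in S}\phi_\theta(z_i)\,\widetilde P(d\theta)\Big\}=\frac{\Gamma(\alpha+N)}{\Gamma(\alpha)}\,m_1,
\end{equation}
where $\rho$ runs over the partitions of $\{1,\dots,N\}$. This is within a factor $N^C$ of $Z_1$. Empty tables contribute a factor $\exp(\alpha\int_{N^{-4}}^\infty e^{-w}dw/w)\le N^C$. Hence $\int L^\circ d\nu\le N^CZ_1$.

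A table with $w\in[20,21]$, $|\mu|\le1$ and $\sigma\in[R,2R]$ has $w\phi_\theta(z_i)\ge1/R$ for all $i$. If $\xi'$ is $\xi$ with such a table appended, then $L(\xi)\le CL^\circ(\xi')$. For $K\le N^2$, integrating over this table multiplies the $\nu$-mass by at least $N^{-C}$. This proves the first inequality.

For the second, normalize the expansion leading to \eqref{eq:lo} to a probability law. Condition on the assignment and on the partition of tables into dishes. The weights are then independent Gamma$(n_j,1)$ variables, with $n_j\ge1$ and $\sum n_j=N$. The conditions on the weights in $\cR$ therefore hold with probability tending to one. A dish with $n$ observations has the conjugate law
\[
\sigma^{-2}\sim\text{Gamma}(a_0+n/2,b'),\qquad\mu\mid\sigma\sim\mathcal N(m,v'\sigma^2),
\]
where $v'\le v_0$ and $b_0+m^2/(2v_0)\le b'\le b_0+nR^2/2$. Thus $\E\psi\le a_0+(n+1)/2$, and $\E\Psi\le(a_0+1)N$. Also $P(\sigma>N^A)\le C(b'N^{-2A})^{1/2}\le N^{-2}$ for large $A$. So $\cR$ has probability at least $1/2$ when $A$ is large, and we conclude from $L^\circ\le L$.

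For pairs the same computation applies, with one partition and one appended table for each sample. \qed

\medskip
Define the \emph{deficit} of a configuration by
\[
\delta(\xi)=\log Z_1-\log L(\xi)+\Psi(\xi).
\]

\begin{lemma}\label{lem:def}
(a) Every admissible $\xi$ satisfies $\delta(\xi)\ge-C(K+1)\ell$.

(b) If $P(\kappa<1)>0$, every admissible pair satisfies $\log Z_2\ge\log L_2-\Psi(\xi)-C(K+1)\ell$.

(c) There is $C_1$ such that $\int_\cR1\{\delta>C_1(K+\ell)\ell\}\,2^KL\,d\nu\le e^{-\ell^2}Z_1$.
\end{lemma}

\pf For (a), merge tables with the same dish. Let each weight range over $[w_j+1,w_j+2]$, and each dish over a square of side $N^{-C}$ in $(\mu,\sigma)$. For large $C$ this lowers $\log L$ by at most $2K+1$. Each weight interval has $dw/w$-measure at least $N^{-3}$, and each square has $H$-measure at least $N^{-C}e^{-\psi(\theta_j)}$. Both $\alpha^K/K!$ and the probability of $K$ distinct dishes are at least $N^{-CK}$. Now apply Lemma~\ref{lem:rep}. Part (b) is proved in the same way without merging, because every partition of $K\le N^2$ tables into dishes then has probability at least $N^{-CK}$.

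For (c), the integral of $e^\psi$ against $H$ over $\{\sigma\le N^A,\psi\le AN\}$ is at most $N^C$. So the integral of $e^\Psi$ against $\nu$ over regular configurations with $K$ tables is at most $N^{CK}$. Write $L=Z_1e^{\Psi-\delta}$ and sum over $K$. \qed

\medskip
The next lemma uses polynomial approximation and Carath\'eodory's theorem. These are standard tools for mixtures (Lindsay, 1983; Ghosal and van der Vaart, 2001). Polyanskiy and Wu (2020) prove a related bound on the number of atoms of the maximum likelihood estimator.

\begin{lemma}\label{lem:rank}
Let $\ell\le B\le N$ and $d(B)=C\sqrt{B\ell}\log R$, with $C$ large.

(a) There are vectors $f(\theta)=(1,f_1(\theta),\dots,f_N(\theta))$ with $|f_i(\theta)-\phi_\theta(z_i)|\le N^{-3}/R$ such that, on $\{\psi\le B\}$, $f$ is continuous and spans a space of dimension at most $d(B)$.

(b) Let $J_B$ be the number of dishes of $\xi$ with cost above $B$. For each fixed $t\ge1$,
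\[
\int_\cR t^{K-J_B}L\,d\nu\le e^{C_td(B)}Z_1 .
\]
\end{lemma}

\pf (a) Partition $[-R,R]$ into at most $C\sqrt{B/\ell}\log R$ intervals, each with center $y$ and half-length $r\le\sqrt{\ell/B}\,(1+|y|)/8$. Let $\psi(\theta)\le B$, so that $(1+|\mu|)^2\le CB\sigma^2$. For complex $\zeta$ with $|\zeta-y|\le2r$,
\[
|\phi_\theta(\zeta)|\le\sigma^{-1}\exp\{((\Im\zeta)^2-(\Re\zeta-\mu)^2)/(2\sigma^2)\}.
\]
If $|y-\mu|\ge4r$, the exponent is nonpositive. Otherwise $1+|y|\le2(1+|\mu|)$, and the exponent is at most $2r^2/\sigma^2\le C\ell$. So $|\phi_\theta|\le N^C$ on the disc. By Cauchy's estimate, the Taylor polynomial at $y$ of degree $C\ell$ has the required accuracy on the interval. Use these polynomials to define $f$ when $\psi\le B$, and use the exact values otherwise.

(b) For regular $\xi$, minimize $\sum_ja_j$ over $a_j\ge0$ subject to
\[
\sum_ja_jw_jf(\theta_j)=\sum_jw_jf(\theta_j).
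\]
A basic optimal solution has $\sum a_j\le K$, and the $f(\theta_j)$ are linearly independent on its support $S$. In particular $|S|\le d(B)+J_B$. Let $\xi'$ consist of the tables in $S$, with weights $w_j'=a_jw_j+N^{-4}$. Part (a) gives $L(\xi)\le CL(\xi')$. Since $s\le e^{s-1}$,
\[
\prod_{j\in S}\frac{w_j'}{w_j}\le\exp\sum_{j\in S}(a_j+N^{-2}-1)\le e^{K-|S|+1}.
\]
Fix $S$, all the $\theta_j$ and the weights outside $S$. By linear independence, $(w_j)_{j\in S}\mapsto(w_j')_{j\in S}$ is then a translation. Make this change of variables and integrate out the $n=K-|S|$ other tables, whose weights lie in $[N^{-2},2N]$. Summing over $S$ turns $1/K!$ into $1/(|S|!\,n!)$, so
\[
\int_\cR t^{K-J_B}L\,d\nu\le Ct^{d(B)}\sum_{n\ge0}\frac{\{\alpha et\log(2N^3)\}^n}{n!}\int_{K\le N}L\,d\nu .
\]
Lemma~\ref{lem:rep} and $d(B)\ge\ell$ finish the proof. \qed

\medskip
The following lemma multiplies a mixture by a function at a controlled prior cost. It takes the place of approximation assumptions on $P_0$. For $N^{-1/8}\le\varrho\le1/4$, let $\underline g(y)$ and $\bar g(y)$ be the infimum and supremum of $g$ over $\{t:|t-y|\le\varrho(1+|y|)\}$.

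\begin{lemma}\label{lem:mult}
Let $g:\R\to(0,2]$ be continuous or a step function, and let $B=\ell^4/\varrho^2$. Let $\xi$ be admissible, with $K\le N$ and $|\xi|\le N^{3/2}$. There is an admissible $\xi^g$, made of reweighted tables of $\xi$ and at most $B$ new tables of cost at most $B$ each, such that
\[
q_{\xi^g}(z_i)\ge\underline g(z_i)\{q_\xi(z_i)+1/R\}\quad\text{for all }i,\qquad|\xi^g|\le\int\bar g\,q_\xi+C .
\]
Consequently,
\begin{equation}\label{eq:cal}
\sum_i\log\underline g(z_i)-\int(\bar g-1)\,q_\xi\le\delta(\xi)+CK\ell+CB^2 .
\end{equation}
\end{lemma}

\pf For a table with $\psi(\theta)<B$, run a Brownian motion $W$ from $\mu$ until the first time $t^*$ at which $\psi(W_{t^*},\sigma^2-t^*)=B$. We have $t^*\le\sigma^2-b_0/B$. The process $\phi_{(W_t,\sigma^2-t)}(y)$ is a bounded martingale up to that time, so $\phi_\theta=\E\phi_{(W_{t^*},\sigma^2-t^*)}$. Thus $q_\xi=\int\phi_\theta\,M(d\theta)$, where $M$ consists of the tables with $\psi>B$ and a measure on $\{\psi=B\}$.

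If $\psi(\theta)\ge B$ and $|\mu-y|>\varrho(1+|y|)$, then $|\mu-y|\ge\varrho(1+|\mu|)/2\ge c\ell^2\sigma$. It follows that the measure $g(\mu)1\{|\mu|\le2R\}M(d\theta)$ has mass at most $\int\bar gq_\xi+1$. Its mixture density at $z_i$ is at least $\underline g(z_i)q_\xi(z_i)-N^Ce^{-c\ell^4}$.

By Carath\'eodory's theorem, we can replace its part on the compact set $\{\psi=B,|\mu|\le2R\}$ by at most $d(B)\le B-1$ atoms with the same integral of $f$. This preserves the mass and changes the density at each $z_i$ by $o(1/R)$. Finally add the table with weight $20$ and dish $(0,R^2)$, which contributes at least $4/R$ at each $z_i$. This defines $\xi^g$. Since $\Psi(\xi^g)\le\Psi(\xi)+B^2$, Lemma~\ref{lem:def}(a) applied to $\xi^g$ gives \eqref{eq:cal}. \qed

\medskip
The last lemma limits how well a pair can fit random labels. It uses the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995): $n$ real polynomials of degree at most $m$ in $p$ variables take at most $(Cmn)^p$ sign vectors in $\{-1,0,1\}^n$, for an absolute constant $C$. Put
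\[
\cE(\xi)=\ell+K\log(K\ell)+\sum_{\text{dishes}}\log(1+\psi(\theta)).
\]
On $\cR$ we have $K\le\cE\le CK\ell$.

\begin{lemma}\label{lem:test}
Given $z_1,\dots,z_N$, there is $\cG\subset\{0,1\}^N$ such that $\Be_0(\cG^c)\le N^{-4}$ and, for every regular pair,
\[
\Be_u(\cG)\le\exp\{C\cE(\xi)-c\|u\|^2\}.
\]
\end{lemma}

\pf Consider a regular pair with $J$ dishes. To a dish $\theta$ of total weight $W$, attach integers $(h,h',h'')$ with $2^h\le W<2^{h+1}$ such that $\sigma_0=e^{h'/\ell^3}$ and $\mu_0=h''\sigma_0/\ell^3$ satisfy
\[
|s|,|t|\le\ell^{-3},\qquad\text{where }s=\log(\sigma/\sigma_0),\quad t=(\mu-\mu_0)/\sigma_0.
\]
Then $|h|\le C\ell$, $|h'|\le C\ell^4$ and $|h''|\le C\ell^3(1+\psi(\theta))^{1/2}$. Call the list of these triples the \emph{type} of the pair. For a large constant $C_2$, set
\[
E=C_2\Big\{\ell+\sum_{\text{dishes}}\log\big(J\ell(1+|h''|)\big)\Big\}.
\]
This depends only on the type. It satisfies $E\le C\cE(\xi)$ and $\sum_{\text{types}}2e^{-E}\le N^{-4}$.

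Write $\theta_0=(\mu_0,\sigma_0^2)$. If $|z_i-\mu_0|\le\ell\sigma_0$, then $\phi_\theta(z_i)/\phi_{\theta_0}(z_i)=1+O(1/\ell)$, even for complex $|s|,|t|\le2\ell^{-3}$. In that case let $p_{\theta i}(s,t)$ be the Taylor polynomial of $\phi_\theta(z_i)$ in $(s,t)$ of total degree $m=\lceil\ell^2\rceil$. If $|z_i-\mu_0|>\ell\sigma_0$, both densities are at most $N^Ce^{-c\ell^2}$, and we put $p_{\theta i}=0$. In both cases the error is at most $N^Ce^{-c\ell^2}$. Moreover, $q^0=1/R+\sum_{\text{dishes}}2^h\phi_{\theta_0}$ depends only on the type, and $1/3\le q(z_i)/q^0(z_i)\le3$.

We have $u_i=(\pi_2q_{\xi_1}-\pi_1q_{\xi_2})(z_i)/q(z_i)$. The vector with entries $u_iq(z_i)/q^0(z_i)$ is therefore within distance $1$ of a vector $v$ in the cone
\[
\mathcal C=\Big\{\Big(\sum_{\text{dishes}}b_\theta\,p_{\theta i}(s_\theta,t_\theta)/q^0(z_i)\Big)_{i\le N}:\ (b,s,t)\in\R^{3J}\Big\}.
\]
If $\|u\|\ge6$, then $\langle u,v\rangle\ge\|u\|^2/6$ and $\|v\|\le4\|u\|$.

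The cone depends only on the type, and its span has dimension at most $n=J(m+1)^2$. Choose an orthonormal basis of the span. The coordinates of a point of $\mathcal C$ are polynomials of degree at most $m+1$ in $3J$ variables. Apply Warren's bound to their differences from the multiples of $1/n$ in $[-1,1]$. We obtain at most $(Cmn^2)^{3J}$ unit vectors such that every unit vector of $\mathcal C$ is within $1/n$ of one of them in each coordinate. Together with the basis, these form at most $e^E$ test vectors if $C_2$ is large.

Let $\cG$ be the set of $x$ such that $|\sum_i(x_i-\pi_1)v_i'|\le\sqrt E$ for every type and each of its test vectors $v'$. Hoeffding's inequality gives $\Be_0(\cG^c)\le\sum_{\text{types}}2e^Ee^{-2E}\le N^{-4}$. On $\cG$, the same sum is at most $2\sqrt E$ in absolute value for every unit vector of $\mathcal C$. Taking the unit vector $v/\|v\|$ and applying Hoeffding's inequality under $\Be_u$, we get
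\[
\Be_u(\cG)\le\exp\{-2(\|u\|/24-2\sqrt E)_+^2\}\le\exp(8E-\|u\|^2/576).
\]
For $\|u\|<6$ the claim is trivial. \qed

\section{Proofs}\label{app:proofs}

\proofof{Proposition \ref{prop:alt}}
Take $B=N^{2/3}$ in Lemma~\ref{lem:rank}(b). Since $J_B\le AN^{1/3}$ on $\cR$,
\begin{equation}\label{eq:crude}
\int_\cR2^KL\,d\nu\le\exp(N^{2/5})Z_1 .
\end{equation}
Together with Lemmas~\ref{lem:rep} and \ref{lem:def}(c), this shows that some regular $\xi$ has $K\le\sqrt N$ and $\delta(\xi)\le C\sqrt N\ell$.

Let $g:\R\to(0,1)$ be continuous and constant outside a compact set. Take $\varrho=1/\ell$ in Lemma~\ref{lem:mult}, so that $\sup(\bar g-\underline g)\to0$. The pair $(\xi^g,\xi^{1-g})$ has $O(\sqrt N)$ tables and total weight at most $|\xi|+o(N)$. Its total cost is at most $\Psi(\xi)+2\ell^{12}$, because a shared dish is counted once. Lemma~\ref{lem:def}(b) gives
\[
\log(Z_2/Z_1)\ge\sum_i\{x_i\log g(z_i)+(1-x_i)\log(1-g(z_i))\}-o(N).
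\]
Let $h(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$, which is the limit of $N^{-1}\log\binom N{N_1}$. By the strong law, almost surely
\[
\liminf N^{-1}\log BF_{12}^{-1}\ge h(\lambda)+\lambda\int\log g\,dP_0+(1-\lambda)\int\log(1-g)\,dQ_0 .
\]
At $g_0=\lambda\,dP_0/d\bar P$ the right side equals $JS_\lambda(P_0,Q_0)$. This value is approached by a sequence of permitted functions $g$: truncate $g_0$ to $[\eta,1-\eta]$, approximate it in $L^1(\bar P)$ by functions with the same bounds, and let $\eta\downarrow0$.

For the reverse inequality, consider independent pairs $(x_i,z_i)$ with $x_i\sim\text{Bernoulli}(\lambda)$, and with $z_i\sim P_0$ or $Q_0$ according as $x_i=1$ or $0$. Given $z$, the labels have mass function $\Be^*(x)=\prod_ig_0(z_i)^{x_i}(1-g_0(z_i))^{1-x_i}$. By \eqref{eq:L2}, $\E[L_2/\Be^*(x)\mid z]\le L(\xi)$. Markov's inequality and \eqref{eq:super} show that
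\[
\int_\cR L_2\,d\nu_2\le e^{\eta N}\,\Be^*(x)\int_\cR2^KL\,d\nu
\]
except with probability $e^{-\eta N}$. The actual data, put in random order, have this law conditioned on $\sum x_i=N_1$, an event of probability $e^{-o(N)}$. So for each $\eta>0$ the inequality holds for the actual data, almost surely for large $N$. The strong law gives $N^{-1}\log\Be^*(x)\to JS_\lambda(P_0,Q_0)-h(\lambda)$. Apply Lemma~\ref{lem:rep} and \eqref{eq:crude}, and let $\eta\downarrow0$. \qed

\proofof{Proposition \ref{prop:univ}}
\emph{Averaging over the labels.} Put the data in random order. Since $P_0=Q_0$, the vector $x$ is independent of $z$ and uniform on $\{\sum x_i=N_1\}$. This set has $\Be_0$-probability at least $1/(N+1)$, so $P(x\notin\cG\mid z)\le2N^{-3}$. By \eqref{eq:L2},
\[
\E\Big[1_\cG(x)\binom N{N_1}L_2\ \Big|\ z\Big]\le L(\xi)\,\Be_u(\cG).
\]
Let $\Lambda$ be the measure $Z_1^{-1}L(\xi)\,d\nu_2$ on regular pairs. Combine Lemmas~\ref{lem:rep} and \ref{lem:test} with Markov's inequality at level $N^{-2}$ and the Borel--Cantelli lemma. Almost surely for large $N$,
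\[
BF_{12}^{-1}\le N^C\int\min\{1,e^{C\cE-c\|u\|^2}\}\,d\Lambda .
\]
Fix $\Delta\in[0,\ell^2]$. No constant below depends on $\Delta$. For a large constant $C_3$, let $\cA$ be the set of regular pairs with
\[
\delta(\xi)\le C_1(K+\ell)\ell,\qquad\|u\|^2\le C_3(\cE+\Delta).
\]
By Lemma~\ref{lem:def}(c), pairs violating the first condition have $\Lambda$-mass at most $e^{-\ell^2}$. For pairs violating the second, the integrand is at most $2^{-K}e^{-\Delta}$. Also $\int2^{-K}d\Lambda\le N^C$, by \eqref{eq:super} and Lemma~\ref{lem:rep}. Hence
\begin{equation}\label{eq:main}
BF_{12}^{-1}\le N^C\{e^{-\Delta}+\Lambda(\cA)\}.
\end{equation}

\emph{Unshared dishes.} Let $\xi$ be regular with $\delta(\xi)\le C_1(K+\ell)\ell$. Divide the total weight of each of its dishes between $\xi_1$ and $\xi_2$ in any way, dropping zero weights. Let $\Psi^*$ be the total cost of the dishes that appear on one side only, and put
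\[
\tau=\max_{i,r}\log\frac{q(z_i)}{q_r(z_i)}\in[\log2,\,C\ell].
\]
Write $\xi_r/\pi_r$ for $\xi_r$ with its weights divided by $\pi_r$. Direct calculation gives
\begin{equation}\label{eq:D}
D:=\log L(\xi)-\sum_r\pi_r\log L(\xi_r/\pi_r)=\sum_i\sum_r\pi_r\log\frac{\pi_rq(z_i)}{q_r(z_i)}\le C\tau\|u\|^2 .
\end{equation}
Indeed, the $i$th term is at most $Cu_i^2$ when $|u_i|\le\min_r\pi_r/2$, and it is always at most $\tau$. It follows that
\[
\sum_r\pi_r\delta(\xi_r/\pi_r)\le\delta(\xi)+D-\Psi^*\min_r\pi_r.
\]
Both deficits on the left are at least $-CK\ell$, by Lemma~\ref{lem:def}(a). Therefore
\begin{equation}\label{eq:split}
\max\{\Psi^*,\ \delta(\xi_1/\pi_1),\ \delta(\xi_2/\pi_2)\}\le C\{\tau\|u\|^2+(K+\ell)\ell\}.
\end{equation}

\emph{The number of tables.} On $\cA$ we have $\|u\|^2\le C(K+\ell)\ell$. Let $1\le\tau_0\le C\ell$, and take $B=C\tau_0\ell$ with $C$ large. On $\cA\cap\{\tau\le\tau_0\}$, inequality \eqref{eq:split} gives $\Psi^*\le B(K+\ell)/4$. So at most $(K+\ell)/4$ unshared dishes cost more than $B$. There are at most $K/2$ shared dishes, since each uses at least two tables. Hence $K\le\ell+4(K-J_B)$. By \eqref{eq:super} and Lemma~\ref{lem:rank}(b) with $t=(2e)^4$,
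\begin{equation}\label{eq:K}
\int_{\cA\cap\{\tau\le\tau_0\}}e^K\,d\Lambda\le\exp\{C\sqrt{\tau_0}\,\ell\log R\}.
\end{equation}
Take $\tau_0=C\ell$ here and $\Delta=0$ in \eqref{eq:main}. \qed

\proofof{Theorem \ref{thm:null}}
We keep the notation of the previous proof. Put
\[
k=\min\{k(N^{-1/21}),\lfloor\ell\rfloor\},\qquad\Delta=c_0k\ell/(\log\ell)^2,
\]
where the small constant $c_0$ is chosen at the end. By (A3), $\ell(\log\ell)^{3/2}\le\Delta\le\ell^2/2$ for large $N$.

Let $P_N$ be the pooled empirical distribution and $n(I)=NP_N(I)$. Almost surely for large $N$, we have $R\le\ell^C$ and $\|P_N-P_0\|_{BL}\le N^{-1/4}$, by (A1) and the Dvoretzky--Kiefer--Wolfowitz inequality. We also have, for all intervals $I$,
\begin{equation}\label{eq:counts}
n(I)\le2NP_0(I)+C\ell,\qquad NP_0(I)\le2n(I)+C\ell .
\end{equation}
For this, reduce to uniform variables by the quantile transformation and apply Chernoff bounds to intervals with endpoints in $N^{-1}\mathbb Z$.

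Let $\cA_1=\cA\cap\{K\le\ell^2\}$. By \eqref{eq:K} with $\tau_0=C\ell$, we have $\Lambda(\cA\setminus\cA_1)\le e^{-\Delta}$. On $\cA_1$, both $\delta(\xi)$ and $\|u\|^2$ are at most $C\ell^3$, so the left side of \eqref{eq:split} is at most $C\ell^4$.

\medskip\noindent\emph{Step 1: $\tau\le C\log\ell$ on $\cA_1$.}
It suffices to consider a data point $z$ and an index $r$ with $q_r(z)\le\pi_rq(z)/4$. Since $q_r\ge\pi_r/R\ge\ell^{-C}$, we need only show $q(z)\le\ell^C$. Put
\[
\rho=\min_j(|z-\mu_j|+\sigma_j),\qquad I=[z-\rho\ell^{-3},z+\rho\ell^{-3}].
\]
If $|z-\mu_j|\le\ell\sigma_j$, then $\sigma_j\ge\rho/(\ell+1)$, and $\log\phi_{\theta_j}$ varies by $O(1/\ell)$ on $I$. Otherwise $|z-\mu_j|\ge\rho/2$, and $\phi_{\theta_j}\le N^Ce^{-\ell^2/8}$ on $I$. So $q_1$ and $q_2$ are constant on $I$ up to a factor $1+o(1)$. Every $z_i\in I$ then has $|u_i|\ge\pi_r/2$, which implies $n(I)\le C\ell^3$.

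We claim that $\rho>\ell^{-m}$ for a large constant $m$. If not, the dish attaining the minimum costs at least $b_0\ell^{2m}$. Let $I'=[z-2\ell\rho,z+2\ell\rho]$. Deleting this dish lowers $\log L$ by at most $C\ell\,n(I')+1$, so Lemma~\ref{lem:def}(a) gives
\[
b_0\ell^{2m}\le C\ell\,n(I')+C\ell^3.
\]
For large $m$ we have $2\ell\rho\le R^{-C_0}$. Applying (A2) $\lceil\log_2(2\ell^4)\rceil$ times and using \eqref{eq:counts}, we get $n(I')\le\ell^C$, with $C$ independent of $m$. This is a contradiction for large $m$.

Now put $s=\ell^{-m-4}$, so that $[z-3s,z+3s]\subset I$. Apply \eqref{eq:cal} with $g=1-\frac12 1_{[z-2s,z+2s]}$ and $\varrho=s/(2R)$. We have $\underline g(z_i)=1$ for $z_i\notin I$. Also $\bar g\le1$ everywhere, and $\bar g=1/2$ on $[z-s,z+s]$. Hence
\[
\frac12\int_{z-s}^{z+s}q_\xi\le n(I)\log2+\ell^C .
\]
Since $q$ is nearly constant on $I$, this gives $q(z)\le\ell^C$, as required.

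We may now use \eqref{eq:K} with $\tau_0=C\log\ell$, and obtain
\begin{equation}\label{eq:K2}
\int_{\cA_1}e^K\,d\Lambda\le\exp\{C\ell(\log\ell)^{3/2}\}\le e^{C\Delta}.
\end{equation}

\medskip\noindent\emph{Step 2: expensive dishes.}
Call a dish \emph{expensive} if its cost is at least $\ell^{40}$. Let $T$ be the sum of $\log\psi(\theta)$ over the expensive dishes. We show that
\begin{equation}\label{eq:T}
\int_{\cA_1}2^{-K}e^{T/4}\,d\Lambda\le N^C .
\end{equation}
Take a pair in $\cA_1$, and label its expensive dishes $\theta_1,\dots,\theta_J$, with costs $\psi_1\ge\dots\ge\psi_J$. All are shared, because $\Psi^*\le C\ell^4$. Let $W_j$ be the smaller of the total weights of $\theta_j$ in $\xi_1$ and in $\xi_2$. For $b\in[-1,1]^J$, transfer the signed weight $b_jW_j$ of $\theta_j$ from $\xi_2$ to $\xi_1$. This leaves $q$, $L(\xi)$ and $\delta(\xi)$ unchanged. It replaces $u$ by $u+Vb$, where $V_{ij}=W_j\phi_{\theta_j}(z_i)/q(z_i)$.

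Suppose that $b$ is supported on $\{1,\dots,j\}$ and $\|b\|_\infty=1$. One of the transfers $\pm b$ removes a dish of cost at least $\psi_j$ from one side. By \eqref{eq:split},
\[
\psi_j\le C\ell\|u\pm Vb\|^2+C\ell^3,
\]
and so $\|Vb\|\ge c(\psi_j/\ell)^{1/2}$. Since $\|b\|\le\sqrt J\le\ell$, the Courant--Fischer theorem shows that the $j$th largest singular value of $V$ is at least $c\psi_j^{1/2}\ell^{-3/2}$.

For each $\theta_j$, select a heaviest table serving it on each side. The selected weights satisfy $w_{1j},w_{2j}\ge W_j/\ell^2$. Fix the dishes, the unselected weights and the sums $s_j=w_{1j}+w_{2j}$. Any other pair in $\cA_1$ with these values arises from a transfer $b\in\R^J$ with $\|Vb\|\le C\ell^{3/2}$. Such $b$ lie in an ellipsoid whose semi-axes are at most $C\ell^3\psi_j^{-1/2}\le C\ell^{-17}$. On this ellipsoid the selected weights stay above $W_j/(2\ell^2)$, so
\[
\frac{dw_{1j}\,dw_{2j}}{w_{1j}w_{2j}}=\frac{ds_j}{s_j}\Big(\frac1{w_{1j}}+\frac1{w_{2j}}\Big)W_j\,db_j\le4\ell^2\,\frac{ds_j}{s_j}\,db_j .
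\]
For each fixed $(s_j)$, integrating over $b$ therefore contributes at most
\[
\prod_{j\le J}C\ell^5\psi_j^{-1/2}\le(C\ell^{-5})^Je^{-T/4}.
\]
The remaining variables describe a pair in which the selected tables of $\xi_1$ have weights $s_j$ and those of $\xi_2$ are removed. This pair has the same $L(\xi)$. Integrate out the dishes of the removed tables, and note that $\alpha^{K_2}/K_2!\le\alpha^J\alpha^{K_2-J}/(K_2-J)!$. There are at most $\ell^{4J}$ choices for the selected tables. The left side of \eqref{eq:T} is thus at most
\[
\sum_{J\ge0}(C/\ell)^J\,Z_1^{-1}\int_{K\le N}2^{-K}L(\xi)\,d\nu_2\le N^C,
\]
by \eqref{eq:super} and Lemma~\ref{lem:rep}.

By \eqref{eq:K2} and then \eqref{eq:T}, there are constants $C_4,C_5$ such that
\[
\cA_2=\cA_1\cap\{K\le C_4\Delta,\ T\le C_5\Delta\}
\]
satisfies $\Lambda(\cA_1\setminus\cA_2)\le2e^{-\Delta}$. On $\cA_2$ we have $\cE\le\ell+CK\log\ell+T\le C\Delta\log\ell$. The definition of $\cA$, Step 1 and \eqref{eq:D} give $D\le C\Delta(\log\ell)^2$. Hence
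\begin{equation}\label{eq:geo}
L(\xi)\le e^{C\Delta(\log\ell)^2}\{L(\xi_1/\pi_1)+L(\xi_2/\pi_2)\}\qquad\text{on }\cA_2 .
\end{equation}

\medskip\noindent\emph{Step 3: both mixtures are close to $P_0$.}
On $\cA_1$, the configuration $\xi'=\xi_r/\pi_r$ has deficit at most $C\ell^4$ and total weight at most $CN$. Apply \eqref{eq:cal} to $\xi'$ with $\varrho=N^{-1/8}$, so that its right side is at most $C\ell^8\sqrt N$. The choice $g=1-\frac12 1\{|y|>2R\}$ gives $\int_{|y|>3R}q_{\xi'}\le C\ell^8\sqrt N$. Next take $g=1\pm N^{-1/4}h$, where $h$ is $1$-Lipschitz and $|h|\le1$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get
\[
\Big|\sum_ih(z_i)-\int h\,q_{\xi'}\Big|\le C\ell^8N^{3/4}+CRN^{7/8}.
\]
Since $q_{\xi'}/N=q_{\xi_r}/N_r$, we conclude that
\begin{equation}\label{eq:close}
\|q_{\xi_r}/N_r-P_0\|_{BL}\le N^{-1/10},\qquad r=1,2 .
\end{equation}

\medskip\noindent\emph{Step 4: the prior mass of the second mixture.}
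For the tables of $\xi_2$, put $v_j=w_j\phi_{\theta_j}/N_2$. We claim that on $\cA_1$ some set $S$ of $k$ tables satisfies
\begin{equation}\label{eq:indep}
\Big\|\sum_{j\in S}b_jv_j\Big\|_{BL}\ge N^{-1/20}\|b\|_\infty\qquad\text{for all }b\in\R^S .
\end{equation}
Start with multipliers $a_j=1$. If \eqref{eq:indep} fails on the support of $a$, choose a violating $b$ with $\|b\|_\infty=1$ and $\sum b_j\ge0$. Replace $a$ by $a-tb$, with $t$ as large as nonnegativity allows. The support shrinks and $\sum a_j$ does not increase. All multipliers thus stay in $[0,K]$, so $t\le K$. The procedure stops after at most $K\le\ell^2$ steps, and then
\[
\Big\|\sum_ja_jv_j-P_0\Big\|_{BL}\le N^{-1/10}+\ell^4N^{-1/20}\le N^{-1/21}.
\]
The final support has at least $k(N^{-1/21})$ elements, and any $k$ of them satisfy \eqref{eq:indep}.

Fix the dishes, the set $S$ and the weights outside $S$. Suppose that $(w_j)_{j\in S}$ satisfies \eqref{eq:close} and \eqref{eq:indep}, and that $(w'_j)_{j\in S}$ satisfies \eqref{eq:close}. Then $|w_j'/w_j-1|\le2N^{-1/20}$ for all $j\in S$. These weights therefore range over a set of $\prod dw_j/w_j$-measure at most $(5N^{-1/20})^k$. Now sum over $S$ and $K_2$, and integrate the other variables of $\xi_2$. For fixed $\xi_1$, integration over the $\xi_2$ allowed by $\cA_2$ contributes at most
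\[
\ell^{2k}(5N^{-1/20})^k\sum_{K_2\ge0}\frac{\{\alpha\log(2N^3)\}^{K_2}}{K_2!}\le N^{C-k/21}.
\]
The measure $dw/w$ is scale invariant, so $\int_{K_1\le N}L(\xi_1/\pi_1)\,d\nu\le N^CZ_1$ by Lemma~\ref{lem:rep}. The same bounds hold with the two sides exchanged. By \eqref{eq:geo},
\[
\Lambda(\cA_2)\le\exp\{Cc_0k\ell+C\ell-k\ell/21\}\le e^{-\Delta}
\]
if $c_0$ is small, since $k\to\infty$. Thus $\Lambda(\cA)\le4e^{-\Delta}$. As $\Delta/\ell\to\infty$, \eqref{eq:main} gives $\log BF_{12}\ge\Delta/2$. \qed

\proofof{Proposition \ref{prop:k}}
Let $Q=\sum_{j\le k}w_j\phi_{\theta_j}$, with positive weights, satisfy $\|Q-P_0\|_{BL}\le\epsilon$. Its mass is at most $2$, and we may assume $k\le l$.

(a) Put $m=3+1/\beta$. We show that for every $T\in[l,\epsilon^{-1/(2\beta+2)}]$, some $\sigma_j$ lies in $[l^{-m}/T,\,l/T]$. This suffices, because $c\,l/\log l$ of these intervals can be chosen disjoint.

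Suppose that no $\sigma_j$ lies in the interval. Let $Q'$ be the part of $Q$ with $\sigma_j<l^{-m}/T$, and let $w$ be its mass. For $|t|\ge T$, the other components contribute at most $2e^{-l^2/2}$ to $|\widehat Q(t)|$. Hence $|\widehat Q'(t)-\widehat P_0(t)|\le C\epsilon|t|$ for such $t$. By hypothesis, some $t\in[T,CT]$ has $|\widehat P_0(t)|\ge cT^{-\beta}$, so $w\ge cT^{-\beta}$.

Let $U=Tl^{m-1}$ and $\zeta\sim\mathcal N(0,1)$. The cross terms in $\E|\widehat Q'(U\zeta)|^2$ are Fourier transforms of centered Gaussian functions, and so are nonnegative. Summing over the components of $Q'$,
\[
\E|\widehat Q'(U\zeta)|^2\ge\sum_jw_j^2(1+2\sigma_j^2U^2)^{-1/2}\ge w^2/(2l).
\]
On the other hand, $|\zeta|>l^{-2}$ implies $|U\zeta|>Tl^{1/\beta}$. The same expectation is therefore at most
\[
w^2l^{-2}+CT^{-2\beta}l^{-2}+C\epsilon^2U^2\le Cw^2l^{-2}.
\]
This is a contradiction for small $\epsilon$.

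(b) Convolve $Q$ and $P_0$ with the standard normal density $\phi$. The resulting densities differ by at most $\epsilon$ everywhere, and $\log(P_0*\phi)(y)=-\beta y+O(\log y)$. Write $Q*\phi=\sum_{j\le k}e^{g_j}$, where the $g_j$ are quadratic polynomials with $g_j\le0$. On $[l/(4\beta),l/(2\beta)]$ we have $\max_jg_j(y)=-\beta y+O(\log l)$. One $g_j$ attains the maximum on a set of measure at least $cl/k$, and hence at three points at mutual distances at least $cl/k$. Lagrange interpolation of $g_j(y)+\beta y$ at these points gives $|g_j(-l)-\beta l|\le Ck^2\log l$. The left side is at least $\beta l$, which proves the claim. \qed

\proofof{Proposition \ref{prop:counter}}
Put $t_j=\lceil(\log n_j)^5\rceil$ and $\epsilon_j=(\log n_j)^2/n_j$. Let $U_j$ be the uniform mixture of $\mathcal N(it_j,1)$ over $i=1,\dots,t_j$, and take
\[
P_0\ \propto\ \mathcal N(0,1)+\sum_{j\ge1}\epsilon_jU_j .
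\]
We choose the $n_j$ recursively, growing so fast that $\sum_j\epsilon_j\le1/2$ and $\sum_{i>j}\epsilon_i\le n_j^{-2}$. Condition (A1) holds for $\eta<1/10$. For a location mixture of unit-variance normals, $(\log p_0)'(y)=\E[\mu-y\mid y]$, so Jensen's inequality gives $\exp\{(\log p_0)'(y)^2/2\}\le1/p_0(y)$. Since $p_0\ge c\phi$, we get $|(\log p_0)'(y)|\le C(1+|y|)$, and (A2) follows.

Fix $j$, and write $N=n_j$ and $t=t_j$. Let $p_*$ be the normalized density of $\mathcal N(0,1)+\sum_{i<j}\epsilon_iU_i$. Constants $C_j$ may depend on $p_*$, but not on $n_j$. Call an observation \emph{central} if it comes from $p_*$ and \emph{far} if it comes from $U_j$. With probability tending to one as $n_j\to\infty$, all observations are central or far, and the central ones lie in $I=[-\ell,\ell]$. With probability tending to one there are also $M\in[\ell^2/2,2\ell^2]$ far observations, each within $\ell$ of a different multiple of $t$ in $[t,t^2]$. We work on these events. Put $h(y)=\int\phi_\theta(y)H(d\theta)\ge c/(1+y^2)$ and
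\[
\Pi=\prod_{\text{central}}p_*(z_i)\prod_{\text{far}}\frac{\alpha h(z_i)}N .
\]

We first bound $m_2$ from below. All tables draw their dishes from the nonatomic part of $\widetilde P$ with probability at least $\E\kappa^N\ge N^{-C}$. So $m_2$ is at least $N^{-C}$ times a product of two marginal likelihoods under $\mathcal D_{\alpha H}$. In each, seat the far observations last and alone. Each then contributes at least $\alpha h(z_i)/(\alpha+N/2)$. For the central observations, require the first stick-breaking weights and atoms to be within $N^{-2}$ of those of the finite mixture $p_*$. This has probability at least $N^{-C_j}$, and it makes the mixture density at least $(1-1/N)p_*$ on $I$. Hence
\[
m_2\ge N^{-C_j}2^M\Pi .
\]

To bound $m_1$, condition on which observations are far and on their values. Let $\theta_i$ be the latent parameters under the prior of $M_1$. Integrating over the central observations,
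\[
\E\Big[\frac{m_1\,1\{\text{all central }z_i\in I\}}{\prod_{\text{central}}p_*(z_i)}\Big]=\E\Big[\prod_{\text{central}}\int_I\phi_{\theta_i}\ \prod_{\text{far}}\phi_{\theta_i}(z_i)\Big].
\]
If every far observation has a dish of its own, then all of them sit alone. This case contributes at most $\prod_{\text{far}}\alpha h(z_i)/(N-M)$.

Otherwise some dish $(\mu,\sigma^2)$ serves a far observation and another observation. The integrand is then at most $e^{-ct^2/\sigma^2}\prod_{\text{far}}\sigma_i^{-1}$. Given the partition, the Cauchy--Schwarz and H\"older inequalities bound its expectation by
\[
(\E e^{-2ct^2/\sigma^2})^{1/2}(\E\sigma^{-2M})^{1/2}\le Ce^{-ct}M^M.
\]
As $t\ge\ell^5$, this is negligible compared with $\prod_{\text{far}}\alpha h(z_i)/N\ge e^{-C\ell^3}$.

By Markov's inequality, $m_1\le N\Pi$ with probability tending to one. Then $BF_{12}\le N^{C_j}2^{-M}\le e^{-\ell^2/4}$ for large $n_j$. Choose $n_j$ so large that this fails with probability at most $2^{-j}$, and apply the Borel--Cantelli lemma. \qed

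\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.
\item Beraha, M., Guglielmi, A. and Quintana, F. A. (2021). The semi-hierarchical Dirichlet process and its application to clustering homogeneous distributions. \emph{Bayesian Anal.} 16, 1187--1219. Numbering as in arXiv:2005.10287.
\item Bhattacharya, A. and Dunson, D. (2012). Nonparametric Bayes classification and hypothesis testing on manifolds. \emph{J. Multivariate Anal.} 111, 1--19.
\item Camerlenghi, F., Dunson, D. B., Lijoi, A., Pr\"unster, I. and Rodr\'iguez, A. (2019). Latent nested nonparametric priors. \emph{Bayesian Anal.} 14, 1303--1356.
\item Ghosal, S., Lember, J. and van der Vaart, A. (2008). Nonparametric Bayesian model selection and averaging. \emph{Electron. J. Stat.} 2, 63--89.
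\item Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.
\item Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 131--148.
\item Hairault, A., Robert, C. P. and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.
\item Holmes, C. C., Caron, F., Griffin, J. E. and Stephens, D. A. (2015). Two-sample Bayesian nonparametric hypothesis testing. \emph{Bayesian Anal.} 10, 297--320.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 86--94.
\item Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. \emph{Ann. Statist.} 12, 351--357.
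\item Lock, E. F. and Dunson, D. B. (2015). Shared kernel Bayesian screening. \emph{Biometrika} 102, 829--842.
\item Petrone, S. and Raftery, A. E. (1997). A note on the Dirichlet process prior in Bayesian nonparametric inference with partial exchangeability. \emph{Statist. Probab. Lett.} 36, 69--83.
\item Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
\item Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.
\item Rodr\'iguez, A., Dunson, D. B. and Gelfand, A. E. (2008). The nested Dirichlet process. \emph{J. Amer. Statist. Assoc.} 103, 1131--1154.
\item Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M. (2006). Hierarchical Dirichlet processes. \emph{J. Amer. Statist. Assoc.} 101, 1566--1581.
\item Tokdar, S. T. and Martin, R. (2021). Bayesian test of normality versus a Dirichlet process mixture alternative. \emph{Sankhy\=a B} 83, 66--96.
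\item Walker, S., Damien, P. and Lenk, P. (2004). On priors with a Kullback--Leibler property. \emph{J. Amer. Statist. Assoc.} 99, 404--408.
\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.
\item Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. \emph{Electron. J. Stat.} 2, 298--331.
\end{list}

\end{document}
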